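\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem*{remark}{Remark}
\newtheorem*{goal}{Goal}
\newcommand{\abs}{\operatorname{abs}}
\newcommand{\TF}[1]{\boldsymbol{\Phi}_{#1}}
\newcommand{\one}{\mathbf{1}}

\title{A One-Step Proof of Closed Loop Boundedness for\\ Neural Network Policies Under Persistent Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network that controls a physical system can be attacked at every time step. Wang, Weng and Daniel showed that a static certificate for the network, a bound on the model uncertainty, and two linear inequalities keep such a loop bounded for all time. Their proof writes the signals as convolutions over the whole past and estimates these convolutions in turn. In this paper, we prove the same theorem, with the same hypotheses and bounds, without solving the plant equation. We bound all linear functions of the state at once by the classical support function of the reachable set. This bound is trivial at time zero, passes from one time to the next by a single triangle inequality, and contains the state bound as a special case. The same proof also covers an explicit set of nonzero initial states.
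\end{abstract}

\section{Introduction}

Certification tools for neural networks answer a static question: if the input lies in a given box, which box contains the output? In a control loop the answer cannot be used directly, because the input of the network depends on its own earlier outputs. An adversary who acts at every time step may use this feedback to push the input out of the box on which the network was certified.

Wang, Weng and Daniel~\cite{wwd} gave a checkable condition that rules this out. Their main result, Theorem~1 of~\cite{wwd}, allows a discontinuous policy, dynamic model uncertainty, and an infinite horizon. Its proof is an induction on the bounds for four feedback signals. The bounds at one time do not imply the bounds at the next, so each step returns to time zero through a convolution formula.

In this paper, we change the induction hypothesis. We prove that $|Mx[t]|\preceq h(M)$ for \emph{every} matrix $M$, where $x$ is the state and $h$ is the series that already appears in the statement of the theorem. The bound for $M$ at time $t+1$ is then the bound for $MA$ at time $t$ plus one term. The earlier proof is elementary too. What we gain is a proof with fewer parts.

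\paragraph{Contributions.}
\begin{itemize}
\item We prove Theorem~1 of~\cite{wwd} at full strength directly from the plant equations. The proof uses no formula for the trajectory, no estimate at time zero, no separate estimate for the state, and no cited result.
\item The induction hypothesis describes a set of states that the closed loop never leaves. The certified bounds therefore hold for every initial state in this set.
\item We also shorten the proof of the comparison with the small-gain test, Theorem~2 of~\cite{wwd}, to two scalar identities.
\end{itemize}

\paragraph{Outline.} Section~\ref{sec:form} fixes the model. Section~\ref{sec:bound} reviews the existing argument, states the theorems, and explains the new argument. Section~\ref{sec:case} compares the two induction hypotheses on a two-state plant. The complete proofs are in Appendix~A.

\paragraph{Related works.} The closest work is~\cite{wwd}, which contains both theorems and the only earlier proofs of them that we know. We keep its plan of an induction on time that invokes the two certificates at each step. Our other ingredient comes from the theory of invariant sets. On row vectors, $h$ is the support function of the minimal disturbance invariant set of a linear system with inputs in a box. That set, its series, and the use of support functions to test invariance are classical; see Kolmanovsky and Gilbert~\cite{kg}, and also~\cite{rakovic,trodden}. Invariant sets for disturbances with state-dependent bounds are studied in~\cite{kofman,olaru}. We claim none of these ideas. Our observation is that the hypotheses of~\cite{wwd} are statements about this support function, and that its one-step recursion proves the theorem.

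Local small-gain theorems are also related. Ho~\cite{ho} proves one by induction on truncated signal norms, under a gain bound that is not assumed in Theorem~\ref{thm:main}. Hilborne, Lanzon and Khong~\cite{hlk} use graph separation and continuity. Other certificates for neural network controllers rest on quadratic constraints~\cite{yin} or interval embeddings~\cite{hjc}, and have different hypotheses.

\paragraph{Notations.} The absolute value $|\cdot|$ and the order $\preceq$ act entrywise on vectors and matrices. We write $\one$ for the all-ones vector and $\rho(A)$ for the spectral radius of $A$. For a stable transfer matrix $\TF{}(z)=\sum_{k\ge0}z^{-k}\Phi[k]$, we set $\abs(\TF{})=\sum_{k\ge0}|\Phi[k]|$. The norm $\|\TF{}\|_{\mathcal L_1}$ is the largest row sum of $\abs(\TF{})$.

\section{Problem Formulation}\label{sec:form}

We use the model of~\cite{wwd}. The plant has state $x\in\mathbb R^n$ and obeys
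\begin{align}
x[t+1]&=Ax[t]+Bu[t]+B_ww[t]+B_\delta\delta[t],\qquad x[0]=0,\label{eq:x}\\
y[t]&=Cx[t]+D_ww[t],\label{eq:y}\\
\alpha[t]&=C_\alpha x[t]+D_{\alpha u}u[t]+D_{\alpha w}w[t].\label{eq:a}
\end{align}
A static policy $\pi$ maps the measurement $y$ to the control $u$. An uncertainty block $\boldsymbol\Delta$, which may be nonlinear and have memory, maps the sequence $\boldsymbol\alpha$ to the sequence $\boldsymbol\delta$. The adversary chooses the perturbation $w$ subject to an amplitude limit. Thus, for all $t\ge0$,
\begin{equation}
u[t]=\pi(y[t]),\qquad \boldsymbol\delta=\boldsymbol\Delta(\boldsymbol\alpha),\qquad |w[t]|\preceq\bar w=w_\infty\one.\label{eq:loop}
\end{equation}

For $i\in\{x,y,\alpha\}$ and $j\in\{w,u,\delta\}$, the transfer matrix from $j$ to $i$ is
$\TF{ij}=C_i(zI-A)^{-1}B_j+D_{ij}$.
Here $C_x=I$, $C_y=C$, $B_u=B$, $D_{yw}=D_w$, and every $D_{ij}$ other than $D_{yw},D_{\alpha u},D_{\alpha w}$ is zero. Since $(zI-A)^{-1}=\sum_{k\ge0}z^{-k-1}A^k$, the definition of $\abs$ reads
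\begin{equation}
\abs(\TF{ij})=|D_{ij}|+\sum_{k\ge0}|C_iA^kB_j|.\label{eq:abs}
\end{equation}
When $\rho(A)<1$, the powers $A^k$ decay geometrically, so every series of this form converges.

\begin{goal}
Show that the certificate of~\cite{wwd} bounds every solution of \eqref{eq:x}--\eqref{eq:loop} for all time, using \eqref{eq:x} only one step at a time.
\end{goal}

\section{Closed Loop Boundedness}\label{sec:bound}

We take $\rho(A)<1$ in Sections~\ref{sec:old} and~\ref{sec:new}, and treat unstable plants in Section~\ref{sec:unstable}.

\subsection{Stable Plant: convolution baseline}\label{sec:old}

The proof in~\cite{wwd} starts from the solved form of the plant, for example
\[
y[t]=\sum_{k=0}^{t}\bigl(\Phi_{yw}[k]w[t-k]+\Phi_{yu}[k]u[t-k]+\Phi_{y\delta}[k]\delta[t-k]\bigr).
\]
It first checks the bounds on $y,u,\alpha,\delta$ at time zero. Assuming them before time $t$, it estimates this convolution term by term, and then the one for $\alpha[t]$. The sums contain $u[t]$ and $\delta[t]$, which have not yet been bounded. One must therefore note that $\Phi_{yu}[0]$, $\Phi_{y\delta}[0]$ and $\Phi_{\alpha\delta}[0]$ vanish, and bound $u[t]$ between the two estimates. A third convolution estimate gives the state bound.

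One could shorten this by merging the base case into the step. The convolutions would remain, because bounds on the four signals at one time say too little about the state to be propagated (see Section~\ref{sec:case}).

\subsection{Stable Plant: simplification}\label{sec:new}

We now state the main theorem. As is implicit in~\cite{wwd}, the barred vectors are half-widths of boxes and so are nonnegative.\footnote{The convention is necessary. Take $A=0$, $B=C=1$, all other data zero, $\bar y=\bar u=-1$ and $\bar\alpha=\bar\delta=0$. The three conditions hold, the first vacuously, but $|y[t]|\le-1$ is impossible.}

\begin{theorem}[Theorem 1 of~\cite{wwd}]\label{thm:main}
Let $\rho(A)<1$. Suppose that nonnegative vectors $(\bar y,\bar u,\bar\alpha,\bar\delta)$ satisfy the following conditions.
\begin{enumerate}
\item Policy: $|\pi(y)|\preceq\bar u$ whenever $|y|\preceq\bar y$.
\item Uncertainty: for each $t\ge0$, if $|\alpha[k]|\preceq\bar\alpha$ for $k=0,\dots,t$, then $|\delta[t]|\preceq\bar\delta$.
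\item Feedback:
\begin{align*}
\abs(\TF{yw})\bar w+\abs(\TF{yu})\bar u+\abs(\TF{y\delta})\bar\delta&\preceq\bar y,\\
\abs(\TF{\alpha w})\bar w+\abs(\TF{\alpha u})\bar u+\abs(\TF{\alpha\delta})\bar\delta&\preceq\bar\alpha.
\end{align*}
\end{enumerate}
Then every solution of \eqref{eq:x}--\eqref{eq:loop} satisfies, for all $t\ge0$,
\begin{enumerate}
\item[(a)] $|y[t]|\preceq\bar y$, $\ |u[t]|\preceq\bar u$, $\ |\alpha[t]|\preceq\bar\alpha$, $\ |\delta[t]|\preceq\bar\delta$;
\item[(b)] $|x[t]|\preceq\bar x$, where $\bar x=\abs(\TF{xw})\bar w+\abs(\TF{xu})\bar u+\abs(\TF{x\delta})\bar\delta$.
\end{enumerate}
\end{theorem}

Our proof rests on the fact that the three sums in the statement are, apart from feedthrough terms, values of one function. Stack the plant inputs and their bounds as $v=(w,u,\delta)$ and $\bar v=(\bar w,\bar u,\bar\delta)$, and put $G=[\,B_w\ \ B\ \ B_\delta\,]$. For any matrix $M$ with $n$ columns, define
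\begin{equation}
h(M)=\sum_{k\ge0}|MA^kG|\,\bar v.\label{eq:h}
\end{equation}
The three values are $h(C)$, $h(C_\alpha)$ and $h(I)$. Splitting off the term $k=0$ gives a recursion with the same shape as the state equation:
\begin{equation}
h(M)=h(MA)+|MG|\,\bar v,\qquad\qquad Mx[t+1]=MAx[t]+MGv[t].\label{eq:rec}
\end{equation}
The proof, given in Appendix~A, compares the two. Table~\ref{tab:cmp} lists what this saves.

\begin{table}[ht]
\centering
\small
\caption{The parts of the two proofs of Theorem~\ref{thm:main}.}\label{tab:cmp}
\begin{tabular}{lll}
\toprule
 & Proof in~\cite{wwd} & This paper\\
\midrule
Use of the dynamics & solved form for $x$, $y$ and $\alpha$ & one inequality for one step\\
Time zero & two estimates and both certificates & $0\preceq h(M)$\\
Bounds on $y$ and $\alpha$ & two convolution estimates & $M=C$ in \eqref{eq:y}, $M=C_\alpha$ in \eqref{eq:a}\\
Bound on $x$ & a third convolution estimate & $M=I$\\
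\bottomrule
\end{tabular}
\end{table}

\begin{remark}
The proof uses $x[0]=0$ only to place $x[0]$ in the set
\[
\mathcal X=\{x\in\mathbb R^n:\ |Mx|\preceq h(M)\text{ for every }M\}.
\]
Hence, under Conditions 1--3, every solution with $x[0]\in\mathcal X$ stays in $\mathcal X$ and satisfies (a) and (b).
\end{remark}

The second theorem of~\cite{wwd} says that Theorem~\ref{thm:main} applies whenever the $\mathcal L_1$ small-gain test does. Write $\phi_{ij}=\|\TF{ij}\|_{\mathcal L_1}$. We make explicit the causality of $\boldsymbol\Delta$, which~\cite{wwd} assumes tacitly.

\begin{theorem}[Theorem 2 of~\cite{wwd}]\label{thm:gain}
Let $\rho(A)<1$ and $\gamma_\pi,\gamma_\Delta\ge0$. Suppose that $\|\pi(y)\|_\infty\le\gamma_\pi\|y\|_\infty$ whenever $\|y\|_\infty\le y_\infty$, and that $\boldsymbol\Delta$ is causal with $\|\boldsymbol\Delta(\boldsymbol\alpha)\|_{\ell_\infty}\le\gamma_\Delta\|\boldsymbol\alpha\|_{\ell_\infty}$. Suppose also that $\beta_1=\gamma_\Delta\phi_{\alpha\delta}<1$ and that, with $\kappa=\gamma_\Delta\phi_{y\delta}/(1-\beta_1)$,
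\[
\beta_2=\gamma_\pi(\phi_{yu}+\kappa\phi_{\alpha u})<1,\qquad
\eta=\frac{(\phi_{yw}+\kappa\phi_{\alpha w})\,w_\infty}{1-\beta_2}\le y_\infty.
\]
Then some nonnegative $(\bar y,\bar u,\bar\alpha,\bar\delta)$ satisfies Conditions 1--3 of Theorem~\ref{thm:main}.
\end{theorem}

The proof in Appendix~A uses the same quadruplet as~\cite{wwd}, but writes it by back substitution and so avoids a matrix inversion. It plays no part in the proof of Theorem~\ref{thm:main}.

\subsection{Unstable Plant}\label{sec:unstable}

The reduction in~\cite{wwd} carries over unchanged. Suppose that $\rho(A+BK_0C)<1$ for some matrix $K_0$, and substitute $u=K_0y+u_0$. The result has the form \eqref{eq:x}--\eqref{eq:loop}, with control $u_0$, policy $\pi(y)-K_0y$, and with $A,B_w,C_\alpha,D_{\alpha w}$ replaced by
\[
A+BK_0C,\qquad B_w+BK_0D_w,\qquad C_\alpha+D_{\alpha u}K_0C,\qquad D_{\alpha w}+D_{\alpha u}K_0D_w.
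\]
This plant is stable, so Theorem~\ref{thm:main} can be applied to it.

\section{Case Study}\label{sec:case}

A small example shows why the choice of induction hypothesis matters. Take
\[
A=\begin{bmatrix}1&-1\\1&-1\end{bmatrix},\qquad B_w=\begin{bmatrix}1\\1\end{bmatrix},\qquad C=I,\qquad \bar w=1,
\]
and let the other matrices, the policy and the uncertainty block be zero. Then $A^2=0$ and $AB_w=0$, so $h(M)=|MB_w|$. Conditions 1--3 hold with $\bar y=(1,1)$ and $\bar u=\bar\alpha=\bar\delta=0$.

\paragraph{The signal box.} The state $(1,-1)$ satisfies all the bounds in (a) and (b). With $w=0$ its successor is $(2,2)$, which does not. Thus the box in (a), which is called positively invariant in~\cite{wwd}, need not be preserved by one step of the dynamics. The theorem is unaffected, since the proof in~\cite{wwd} uses the whole history from $x[0]=0$.

\paragraph{The set $\mathcal X$.} The choice $M=CA$ gives $h(M)=0$, which forces $x_1=x_2$. Hence $\mathcal X=\{(s,s):|s|\le1\}$, and one step maps every point of $\mathcal X$ to $(w,w)\in\mathcal X$. The bound for $CA$ is the information that the box omits and that our induction carries along.

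\section{Conclusions and Future Works}

The boundedness theorem of Wang, Weng and Daniel follows from matching one step of the state equation with one term of a series. Quantifying over all linear functions of the state removes the convolution estimates and allows nonzero initial states at no cost. Since support functions describe all compact convex sets, a natural next step is to use the same recursion to compute certificates with shapes other than boxes.

\begin{thebibliography}{10}

\bibitem{wwd} Y.-S. Wang, T.-W. Weng, and L. Daniel, ``Verification of neural network control policy under persistent adversarial perturbation,'' arXiv:1908.06353, 2019. Conference version: ``Neural network control policy verification with persistent adversarial perturbation,'' \emph{ICML}, PMLR 119, pp.~10050--10059, 2020. Our numbering and comments refer to the arXiv version.

\bibitem{kg} I. Kolmanovsky and E. G. Gilbert, ``Theory and computation of disturbance invariant sets for discrete-time linear systems,'' \emph{Mathematical Problems in Engineering}, vol.~4, no.~4, pp.~317--367, 1998.

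\bibitem{rakovic} S. V. Rakovi\'c, E. C. Kerrigan, K. I. Kouramas, and D. Q. Mayne, ``Invariant approximations of the minimal robust positively invariant set,'' \emph{IEEE Transactions on Automatic Control}, vol.~50, no.~3, pp.~406--410, 2005.

\bibitem{trodden} P. Trodden, ``A one-step approach to computing a polytopic robust positively invariant set,'' \emph{IEEE Transactions on Automatic Control}, vol.~61, no.~12, pp.~4100--4105, 2016.

\bibitem{kofman} E. Kofman, H. Haimovich, and M. M. Seron, ``A systematic method to obtain ultimate bounds for perturbed systems,'' \emph{International Journal of Control}, vol.~80, no.~2, pp.~167--178, 2007.

\bibitem{olaru} S. Olaru and V. Reppa, ``Ultimate bounds and robust invariant sets for linear systems with state-dependent disturbances,'' book chapter, HAL hal-01260190.

\bibitem{ho} D. Ho, ``A system level approach to discrete-time nonlinear systems,'' arXiv:2004.08004, 2020.

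\bibitem{hlk} P. Hilborne, A. Lanzon, and S. Z. Khong, ``Input-restricted stability of continuous and discrete time nonlinear feedback systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~70, no.~5, 2025.

\bibitem{yin} H. Yin, P. Seiler, and M. Arcak, ``Stability analysis using quadratic constraints for systems with neural network controllers,'' arXiv:2006.07579, 2020.

\bibitem{hjc} A. Harapanahalli, S. Jafarpour, and S. Coogan, ``Forward invariance in neural network controlled systems,'' arXiv:2309.09043, 2023.

\end{thebibliography}

\section*{Appendix A: proofs of the Theorems}

\subsection*{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By \eqref{eq:abs} and \eqref{eq:h}, we have $\bar x=h(I)$, and Condition~3 reads
\[
h(C)+|D_w|\bar w\preceq\bar y,\qquad h(C_\alpha)+|D_{\alpha u}|\bar u+|D_{\alpha w}|\bar w\preceq\bar\alpha.
\]
We show by induction on $t$ that
\begin{equation}
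|Mx[t]|\preceq h(M)\quad\text{for every matrix $M$ with $n$ columns.}\tag{$*$}
\end{equation}
At $t=0$ the left side is zero. Suppose that $(*)$ holds at times $0,\dots,t$. At each of these times, $M=C$ and \eqref{eq:y} give $|y|\preceq\bar y$, so $|u|\preceq\bar u$ by Condition~1, and then $M=C_\alpha$ and \eqref{eq:a} give $|\alpha|\preceq\bar\alpha$. Condition~2 now gives $|\delta[t]|\preceq\bar\delta$. Thus (a) holds at time $t$, and $|v[t]|\preceq\bar v$. By \eqref{eq:rec}, and by $(*)$ for the matrix $MA$,
\[
|Mx[t+1]|\preceq|MAx[t]|+|MG|\bar v\preceq h(MA)+|MG|\bar v=h(M).
\]
So $(*)$ and (a) hold for all $t$, and (b) is the case $M=I$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:gain}}

\begin{proof}
Put $a=(\phi_{\alpha w}w_\infty+\phi_{\alpha u}\gamma_\pi\eta)/(1-\beta_1)$, and take the nonnegative vectors
\[
(\bar y,\bar u,\bar\alpha,\bar\delta)=(\eta\one,\ \gamma_\pi\eta\one,\ a\one,\ \gamma_\Delta a\one).
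\]
Condition~1 holds because $\eta\le y_\infty$. For Condition~2, replace $\boldsymbol\alpha$ by zero after time $t$. By causality this does not change $\delta[t]$, and the gain bound gives $|\delta[t]|\preceq\bar\delta$. Condition~3 follows from $\abs(\TF{ij})\one\preceq\phi_{ij}\one$ and the identities
\begin{align*}
\phi_{yw}w_\infty+\phi_{yu}\gamma_\pi\eta+\phi_{y\delta}\gamma_\Delta a&=(1-\beta_2)\eta+\beta_2\eta=\eta,\\
\phi_{\alpha w}w_\infty+\phi_{\alpha u}\gamma_\pi\eta+\phi_{\alpha\delta}\gamma_\Delta a&=(1-\beta_1)a+\beta_1a=a,
\end{align*}
where the first uses $\phi_{y\delta}\gamma_\Delta a=\kappa(\phi_{\alpha w}w_\infty+\phi_{\alpha u}\gamma_\pi\eta)$.
\end{proof}

\end{document}
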